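\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\bar\alpha}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CG}{\mathcal{C}(G)}

\title{Exact coverage rates of the compensatory quantile model\\ for unbounded time series, with application to VaR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The compensatory model corrects a quantile forecast in proportion to its past coverage error. The known pathwise bound for this model, like the bound for the quantile tracker of online conformal prediction, is governed by the largest observation. We replace boundedness by a necessary and sufficient condition. Given a tail bound and a target rate, one explicit series decides, to within a bounded number of violations, whether the rate holds almost surely under every dependence structure. With the usual linear gain, coverage is guaranteed to converge exactly when a logarithmic moment is finite, and the rate $o(n^{-p/(p+1)})$ is guaranteed exactly when the $p$th moment is finite. No method with corrections of the same order achieves these rates under weaker tail conditions, even if it sees the future. For stationary series, the rate of the bounded case holds in probability without moment or mixing assumptions. For independent data and for GARCH returns we find the exact almost sure order.
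\end{abstract}

\section{Introduction}

A quantile forecast at level $\alpha$ should be violated on a fraction $\alpha$ of the dates. For Value at Risk (VaR), this is what the backtest of \citet{Kupiec} examines. \citet{TY} proposed the compensatory model (COMM) to enforce it. Given a base forecast $q_n$ of the $\alpha$ quantile of $X_n$, COMM reports $q_n-\kappa_n(\hat\alpha_{n-1}-\alpha)$, where $\hat\alpha_{n-1}$ is the violation frequency so far and the gain $\kappa_n$ increases to infinity. Their main theorem states that if $|X_n|\le L$ and $|q_n|\le L$ for all $n$, then eventually
\begin{equation}\label{eq:old}
|\hat\alpha_n-\alpha|\le \frac{2L}{\kappa_n}+\frac1n .
\end{equation}
For unbounded series they replace $L$ by the running maximum.

That replacement is costly for financial returns, which have heavy tails. For independent data with tail index $\nu$ the maximum grows like $n^{1/\nu}$. With $\kappa_n=\beta n^a$, the bound then fails to give convergence whenever $a\nu\le1$. In this paper we leave the estimator unchanged and determine its actual coverage error on unbounded data. The starting point is that one extreme observation, however large, causes at most one violation. A large error needs many extreme observations close together in time.

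The closest earlier results concern the quantile tracker of \citet{ACT}, which builds on \citet{GC} and is the case $\kappa_n=\beta(n-1)$ of COMM. Its coverage bound assumes bounded scores, as does the extension to decaying steps by \citet{ABB}. \citet{AJT} and \citet{LDO} allow the scores to grow, but their bounds for the tracker still depend on an envelope of the largest score. For independent data and rational $\alpha$, \citet{WLCW} prove positive recurrence and tail bounds for the stationary law of the tracker without moment assumptions; see also \citet{ZHCX}. These results do not cover dependent data or identify the almost sure rate. Other methods handle unbounded data by changing the forecast. They include the tangent integrator of \citet{ACT} and the truncation of \citet{GBM}, which can report infinite quantiles, and the portfolio method of \citet{LDO}, whose corrections can grow exponentially. Corollary~\ref{cor:all} shows how large the corrections of any method must be.

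The paper has three main contributions. The first is a necessary and sufficient test for a bound of the form \eqref{eq:old} under arbitrary dependence (Theorem~\ref{thm:main}). For $\kappa_n=\beta n$ and a finite $p$th moment, it improves the rate $o(n^{-(p-1)/p})$ given by the maximum to the optimal $o(n^{-p/(p+1)})$. It also lowers the condition for convergence from a first moment to a logarithmic moment. The second is that, for stationary series, $2L$ in \eqref{eq:old} can be replaced at any confidence level by a quantile of the forecast error (Theorem~\ref{thm:stat}). The third is the exact almost sure rate for independent data with any unbounded law (Theorem~\ref{thm:iid}) and the exact order for GARCH returns (Theorem~\ref{thm:garch}).

Section~\ref{sec:theory} proves the general results under successively stronger assumptions on the dependence. Section~\ref{sec:var} applies them to VaR, and Section~\ref{sec:con} concludes.

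\section{Coverage Error of the Compensatory Model}\label{sec:theory}

Fix $\alpha\in(0,1)$ and put $\ba=1-\alpha$, $\alpha_*=\min(\alpha,\ba)$ and $\alpha^*=\max(\alpha,\ba)$. The gain $(\kappa_n)$ is deterministic, positive and nondecreasing, and tends to infinity. The data enter only through the residuals $R_n=q_n-X_n$. Starting from $\Delta_0=D_0=0$, COMM is the recursion
\begin{equation}\label{eq:comm}
\theta_n=\kappa_n\Delta_{n-1},\qquad h_n=\one\{R_n\ge\theta_n\},\qquad
D_n=\sum_{i=1}^n(h_i-\alpha),\qquad \Delta_n=\frac{D_n}{n}.
\end{equation}
Thus $q_n-\theta_n$ is the adjusted quantile, $h_n$ indicates a violation, and $\Delta_n=\hat\alpha_n-\alpha$ is the coverage error. Put $s_n=(n-1)/\kappa_n$, so that $D_{n-1}=s_n\theta_n$ for all $n\ge1$.

We shall refer to three conditions on the gain.
\begin{itemize}
\item[(K1)] $\kappa_n/n^A$ is nonincreasing for some $A\ge1$.
\item[(K2)] $s_n$ is nondecreasing.
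\item[(K3)] $\beta(n-1)\le\kappa_n\le\beta n$ for some $\beta>0$ and all $n$.
\end{itemize}
A gain has \emph{order} $a>0$ if (K1) holds and $\kappa_n/n^a$ is nondecreasing and bounded. The gain $\beta n^a$ has order $a$, and it satisfies (K2) if $a\le1$. Three linear gains are in use: $\beta n$, the tracker's $\beta(n-1)$, and $\beta(n-1)(W+n)/(W+n-1)$, which is the version with an initialization window $W$ in the backtests of \citet{TY}. All three have order $1$ and satisfy (K1)--(K3). Here we set $\kappa_1=\beta/2$ in the last two, which does not affect the recursion.

Standard facts about martingales and ergodic sequences can be found in \citet{Durrett}.

\subsection{Deterministic sequences}

Part (a) of the following lemma uses the last-exit argument familiar from queueing theory \citep{Lindley,Loynes}. Part (b) describes the paths that are worst for COMM.

\begin{lemma}\label{lem:path}
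(a) For any real numbers $u_1,\dots,u_n$,
\begin{align}
D_n&\le\ba+\max_{1\le m\le n}\Big\{s_mu_m+\sum_{i=m+1}^n\big(\one\{R_i>u_i\}-\alpha\big)\Big\},\label{eq:up}\\
-D_n&\le\alpha+\max_{1\le m\le n}\Big\{s_mu_m+\sum_{i=m+1}^n\big(\one\{R_i<-u_i\}-\ba\big)\Big\},\label{eq:down}\\
|D_n|&\le\alpha^*+\max_{1\le m\le n}\Big\{s_mu_m+\sum_{i=m+1}^n\big(\one\{|R_i|>u_i\}-\alpha_*\big)\Big\}.\label{eq:abs}
\end{align}
(b) If $s_iR_i\ge b-(n-i+1)\ba$ for $1\le i\le n$, then $D_n\ge b-1$.
\end{lemma}

\begin{proof}
(a) Let $m\le n$ be the last index with $\theta_m\le u_m$, or $m=1$ if there is none. Since $s_1=0$, in both cases $D_m\le s_mu_m+\ba$. For $m<i\le n$, $h_i=1$ implies $R_i\ge\theta_i>u_i$. This proves \eqref{eq:up}. For \eqref{eq:down}, take the last $m$ with $\theta_m\ge-u_m$, with the same convention. Then $-D_m\le s_mu_m+\alpha$, and for $i>m$, $h_i=0$ implies $R_i<-u_i$. Inequality \eqref{eq:abs} follows from the other two.

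(b) Put $z_i=b-(n-i+1)\ba$. We show by induction that $D_i\ge z_{i+1}-1$. This holds for $i=0$ because $z_1\le s_1R_1=0$. If $h_i=1$, both sides increase by $\ba$ at step $i$. If $h_i=0$, then $D_{i-1}=s_i\theta_i\ge s_iR_i\ge z_i$, so $D_i\ge z_i-\alpha=z_{i+1}-1$. Finally $z_{n+1}=b$.
\end{proof}

Any competing forecast can be written as $q_n-c_n$ for a real sequence $c=(c_n)$, which we allow to depend on the whole path. Its excess number of violations is $D^c_n=\sum_{i\le n}(\one\{R_i\ge c_i\}-\alpha)$.

\begin{theorem}\label{thm:det}
Let $(R_n)$ be any real sequence.

(a) For every $c$ and $n$,
\begin{equation}\label{eq:oracle}
|D_n|\le1+\max_{m\le n}s_m|c_m|+2\max_{m\le n}|D^c_m|.
\end{equation}
Hence $\hat\alpha_n\to\alpha$ if and only if some sequence $c_n=o(\kappa_n)$ has $D^c_n=o(n)$.

(b) Assume (K2), and let $L_p(n)=(n^{-1}\sum_{i\le n}|R_i|^p)^{1/p}$. For all $p>0$ and $n\ge1$,
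\begin{equation}\label{eq:Lp}
|\hat\alpha_n-\alpha|\le\big(\alpha^*(p+1)\big)^{\frac1{p+1}}\Big(\frac{L_p(n)}{\kappa_n}\Big)^{\frac p{p+1}}+\frac{\alpha^*}{n}.
\end{equation}
For $\alpha\le1/2$, the leading constant cannot be lowered for any $p$ or any such gain.
\end{theorem}

\begin{proof}
(a) Take $u_i=|c_i|$. The sums in \eqref{eq:up} and \eqref{eq:down} are then at most $D^c_n-D^c_m$ and $D^c_m-D^c_n$ respectively. This gives \eqref{eq:oracle} and the ``if'' part. For the ``only if'' part take $c_n=\theta_n$.

(b) Let $N(u)=\#\{i\le n:|R_i|>u\}$, $s=n/\kappa_n$ and $d=(|D_n|-\alpha^*)^+$. With $u_i=u\ge0$, \eqref{eq:abs} gives $d\le su+\alpha^*N(u)$. Therefore
\[
\sum_{i\le n}|R_i|^p=\int_0^\infty pu^{p-1}N(u)\,du\ge\frac1{\alpha^*}\int_0^{d/s}pu^{p-1}(d-su)\,du=\frac{d^{p+1}}{\alpha^*(p+1)s^p},
\]
which is \eqref{eq:Lp}. For sharpness, let $n$ be large, $b=\sqrt n$, $R_1=0$ and $R_i=(b-(n-i+1)\ba)^+/s_i$ for $2\le i\le n$. Lemma~\ref{lem:path}(b) gives $\Delta_n\ge(b-1)/n$. Since $(i-1)/(n-1)\le s_i/s_n\le1$, we have $\sum_{i\le n}R_i^p\sim b^{p+1}/(\ba(p+1)s_n^p)$. When $\alpha^*=\ba$, the first term of \eqref{eq:Lp} is therefore asymptotic to $b/n$.
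\end{proof}

\begin{remark}
If $|R_i|\le2L$, letting $p\to\infty$ in \eqref{eq:Lp} gives \eqref{eq:old} for every $n$. More generally, \eqref{eq:abs} with $u_i=2L$ gives \eqref{eq:old} eventually whenever $2L(s_n-s_{n+1})\le\alpha_*$ for large $n$. Some regularity of this kind is needed, although \citet{TY} do not state it. If $R_i\equiv2L$, Lemma~\ref{lem:path}(b) with $b=2Ln/\kappa_n$ gives $D_{n+1}\ge2Ln/\kappa_n-2$ for large $n$. So \eqref{eq:old} fails infinitely often for any gain $\kappa_n=o(n)$ that has $\kappa_{n+1}\ge2\kappa_n$ infinitely often.
\end{remark}

\subsection{Unbounded time series with arbitrary dependence}

Let $\xi$ be a finite nonnegative random variable and $G(u)=P(\xi>u)$. Let $\CG$ be the class of all time series $(X_n,q_n)$ with
\[
P(|R_n|>u)\le G(u)\qquad\text{for all } n\ge1,\ u\ge0 .
\]
Nothing is assumed about their dependence. For $r>0$ define
\[
\Psi(r)=\inf_{0\le u<r}\frac{G(u)}{r-u}\quad\text{if } G(r)>0,\qquad \Psi(r)=0\quad\text{if } G(r)=0 .
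\]
This function is nonincreasing, and
\begin{equation}\label{eq:psi}
G(r)/r\le\Psi(r)\le2G(r/2)/r .
\end{equation}
A target rate $\delta_n>0$ is \emph{admissible} if it is nonincreasing with limit less than $\ba$, and both $n\delta_n$ and $r_n=\kappa_n\delta_n$ are nondecreasing. In other words, the target decays no faster than either term of \eqref{eq:old}. Our main result follows.

\begin{theorem}\label{thm:main}
Assume (K1), let $\delta_n=r_n/\kappa_n$ be admissible, and consider the series
\begin{equation}\label{eq:test}
\sum_{n\ge1}\frac{\kappa_n}{n}\,\Psi(r_n).
\end{equation}
(a) If it converges, then every time series in $\CG$ satisfies, almost surely,
\[
|\hat\alpha_n-\alpha|\le\frac{r_n}{\kappa_n}+\frac1n\qquad\text{for all large } n.
\]
(b) If it diverges, then some time series in $\CG$ satisfies, almost surely,
\[
\hat\alpha_n-\alpha\ge\frac{r_n}{\kappa_n}-\frac2n\qquad\text{for infinitely many } n.
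\]
\end{theorem}

\begin{proof}
Put $b_n=s_nr_n=(n-1)\delta_n$, which is nondecreasing. By (K1),
\begin{equation}\label{eq:s}
s_i\ge s_m(m/i)^A\qquad(i\ge m).
\end{equation}

\emph{Part (a), choice of levels.} We find a nondecreasing sequence $u_n\in[0,r_n]$ and an integer $N\ge2$ such that, with $J_n=\one\{|R_n|>u_n\}$, $d_n=s_n(r_n-u_n)$ and $0/0=0$,
\begin{equation}\label{eq:sum}
\sum_{n\ge N}J_n/d_n<\infty\qquad\text{almost surely}.
\end{equation}
If $G(r_N)=0$ for some $N\ge2$, take $u_n=r_n$. Otherwise the infimum defining $\Psi(r_n)$ is attained, because $G$ is lower semicontinuous and the ratio tends to infinity as $u\uparrow r_n$. Let $u_n$ be the smallest minimizer.

To see that $u_n$ is nondecreasing, suppose that $u,u'$ are minimizers for $r<r'$ and that $u'<u$. Then
\[
\frac{G(u)}{r-u}\le\frac{G(u')}{r-u'},\qquad\frac{G(u')}{r'-u'}\le\frac{G(u)}{r'-u}.
\]
Multiplying gives $(r-u')(r'-u)\le(r-u)(r'-u')$, that is, $(r'-r)(u-u')\le0$, which is false. Finally $\E[J_n/d_n]\le\Psi(r_n)/s_n\le2\kappa_n\Psi(r_n)/n$ for $n\ge2$, so \eqref{eq:sum} holds with $N=2$.

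\emph{Part (a), the bound.} Fix a path on which \eqref{eq:sum} holds. Let $\varepsilon=\alpha_*/(1+A\delta_1)$ and choose $M\ge N$ with $\sum_{i>M}J_i/d_i\le\varepsilon$. Put $y_i=s_iu_i$, so that $0\le y_i\le b_i\le i\delta_1$. For $m<i\le n$, the monotonicity of $u_i$, \eqref{eq:s} and Bernoulli's inequality give
\[
y_i\ge y_m(m/i)^A\ge y_m-A\delta_1(i-m).
\]
Hence $d_i=b_i-y_i\le b_n-y_m+A\delta_1(n-m)$. For $M\le m\le n$ it follows that
\[
y_m+\sum_{i=m+1}^n(J_i-\alpha_*)\le y_m+\varepsilon\big(b_n-y_m+A\delta_1(n-m)\big)-\alpha_*(n-m)\le b_n .
\]
For $m<M\le n$, the left side is at most $b_M+M+\varepsilon b_n-\alpha_*(n-M)$, which is at most $b_n$ for large $n$. By \eqref{eq:abs}, $|D_n|\le b_n+1\le n\delta_n+1$ for large $n$.

\emph{Part (b), construction.} Choose $n_0\ge2$ with $\gamma=\ba-\delta_{n_0}>0$, and put $z_{i,n}=b_n-(n-i+1)\ba$. For $n\ge i\ge n_0$ we have $b_n\le b_i+(n-i)\delta_{n_0}$, and so
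\begin{equation}\label{eq:z}
z_{i,n}\le b_i-(n-i+1)\gamma .
\end{equation}
Since $z_{i,n}$ increases with $i$, there is $n_1>n_0$ such that $z_{i,n}\le0$ whenever $i\le n_0$ and $n\ge n_1$.

Take as probability space the circle of length one with the uniform law. On it lay consecutive half-open arcs $B_n$, $n\ge n_1$, of lengths
\[
P(B_n)=\min\big\{1,\ \gamma(\gamma/2)^A\Psi(r_n)/s_n\big\}.
\]
This device is in the spirit of the maximally dependent variables of \citet{LR}. The lengths have infinite sum, so every point lies in infinitely many arcs. Let $q_i=0$ and $X_i=-R_i$, where $R_i=0$ for $i\le n_0$ and
\[
R_i=\frac1{s_i}\max_{n\ge\max(i,n_1)}z_{i,n}^+\,\one_{B_n}\qquad(i>n_0).
\]
On $B_n$ we have $s_iR_i\ge z_{i,n}$ for all $i\le n$. Lemma~\ref{lem:path}(b) then gives $D_n\ge b_n-1\ge n\delta_n-2$.

\emph{Part (b), the marginals.} Let $i>n_0$. By \eqref{eq:z}, $0\le R_i<r_i$, so it suffices to consider $0\le u<r_i$. If $R_i>u$, then $B_n$ occurs for some $n\ge i$ with
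\[
(n-i+1)\gamma<s_i(r_i-u).
\]
There are at most $s_i(r_i-u)/\gamma$ such $n$. Each satisfies $n\le2i/\gamma$, because $s_ir_i\le i$. By \eqref{eq:s} and the monotonicity of $\Psi$, each has $P(B_n)\le\gamma\Psi(r_i)/s_i$. Therefore $P(R_i>u)\le(r_i-u)\Psi(r_i)\le G(u)$, and the series belongs to $\CG$.
\end{proof}

\begin{remark}
The bounded case is $r_n=2L$ with $G(2L)=0$, where every term of \eqref{eq:test} vanishes. If $G(u)\asymp u^{-\nu}$ and $\kappa_n=\beta n$, an admissible rate with $r_n\asymp(n\log^tn)^{1/(\nu+1)}$ passes the test exactly when $t>1$.
\end{remark}

Combined with \eqref{eq:oracle}, the test also describes what any other method can achieve.

\begin{corollary}\label{cor:all}
Assume (K1), and let $\delta_n=r_n/\kappa_n$ be admissible with $n\delta_n\to\infty$. The following are equivalent.
\begin{itemize}
\item[(i)] $\sum_nG(\varepsilon r_n)/(n\delta_n)<\infty$ for every $\varepsilon>0$.
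\item[(ii)] For every series in $\CG$, almost surely $\hat\alpha_n-\alpha=o(\delta_n)$ and $\theta_n=o(r_n)$.
\item[(iii)] For every series in $\CG$, almost every path admits a sequence $c_n=o(r_n)$ with coverage error $D^c_n/n=o(\delta_n)$.
\end{itemize}
In particular, let the gain have order $a$, and let $p>0$ satisfy $ap<p+1$. Then
\begin{align*}
\hat\alpha_n\to\alpha\ \text{ a.s.\ throughout } \CG&\iff\E\log^+\xi<\infty,\\
\hat\alpha_n-\alpha=o\big(n^{-ap/(p+1)}\big)\ \text{ a.s.\ throughout } \CG&\iff\E\xi^p<\infty .
\end{align*}
\end{corollary}

\begin{proof}
Since $\delta_{n-1}\le2\delta_n$, the first assertion of (ii) implies the second. By \eqref{eq:psi}, condition (i) says that \eqref{eq:test} converges for each of the admissible rates $\varepsilon\delta_n$, $0<\varepsilon\le1$. Theorem~\ref{thm:main} and $1/n=o(\delta_n)$ now give the equivalence of (i) and (ii). Taking $c_n=\theta_n$ shows that (ii) implies (iii). Under (iii), both $s_m|c_m|$ and $D^c_m$ are $o(m\delta_m)$. As $m\delta_m$ increases to infinity, \eqref{eq:oracle} gives (ii).

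For the last claims let $p\ge0$, $\rho=a/(p+1)$ and $\delta_n=\ba n^{-\rho p}/2$. This rate is admissible and $r_n\asymp n^\rho$. Thus (i) says that
\[
\sum_nn^{\rho p-1}G(\varepsilon n^\rho)=\E\sum_{n<(\xi/\varepsilon)^{1/\rho}}n^{\rho p-1}<\infty\qquad\text{for every }\varepsilon>0 .
\]
This means $\E\xi^p<\infty$ if $p>0$, and $\E\log^+\xi<\infty$ if $p=0$.
\end{proof}

\begin{remark}
Given $\rho>0$ and $0<\tau<1$, corrections of size $o(n^\rho)$ and coverage error $o(n^{-\tau})$ can be achieved together throughout $\CG$ if and only if $\E\xi^{\tau/\rho}<\infty$. When they can, COMM with $\kappa_n=n^{\rho+\tau}$ achieves them.
\end{remark}

\subsection{Stationary time series}

We extend a stationary sequence to negative times when convenient. The maximal ergodic inequality states that, for a stationary sequence $J_i\in\{0,1\}$ and $t>0$,
\begin{equation}\label{eq:max}
P\Big(\sum_{i=m+1}^n(J_i-t)>0\ \text{for some integer } m<n\Big)\le\frac{P(J_1=1)}t .
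\end{equation}

\begin{theorem}\label{thm:stat}
Let $(R_n)$ be strictly stationary.

(a) For every gain, $\hat\alpha_n\to\alpha$ almost surely.

(b) Assume (K2). For all $n\ge1$ and $r\ge0$,
\[
P\Big(\Delta_n>\frac r{\kappa_n}+\frac1n\Big)\le\frac{P(R_1>r)}\alpha,\qquad
P\Big(\Delta_n<-\frac r{\kappa_n}-\frac1n\Big)\le\frac{P(R_1<-r)}{\ba}.
\]
The factors $1/\alpha$ and $1/\ba$ cannot be lowered.

(c) Assume (K2) and $s_n\to\infty$. If $(R_n)$ is ergodic and $R_1$ has a unique $\ba$ quantile $\zeta$, then $\kappa_n\Delta_n\to\zeta$ and $\theta_n\to\zeta$ in probability.
\end{theorem}

\begin{proof}
(a) We have $\max_{m\le n}s_m=o(n)$. By \eqref{eq:abs} with $u_i=u\ge0$ and the ergodic theorem, $\limsup|\Delta_n|\le P(|R_1|>u\mid\mathcal I)$ almost surely, where $\mathcal I$ is the invariant $\sigma$-field. Let $u\to\infty$ through the integers.

(b) If $D_n>nr/\kappa_n+1$, then one of the sums in \eqref{eq:up} with $u_i=r$ is positive. Now apply \eqref{eq:max}.

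For sharpness, fix $r$, $\pi\in(0,1]$ and $\alpha'\in(\alpha,1)$, and take $v>\max(r,\kappa_n)$. With probability $1-\pi$ let all residuals be $0$. With probability $\pi$ let them be independent, each equal to $v$ with probability $\alpha'$ and to $0$ otherwise. For $i\le n$ we have $|\theta_i|\le\kappa_n$, so $R_i=v$ forces $h_i=1$. The left side of the first inequality is thus at least $\pi-o(1)$ as $n\to\infty$, while the right side is $\pi\alpha'/\alpha$. Let $\alpha'\downarrow\alpha$. The second inequality and its sharpness follow in the same way, using \eqref{eq:down} and $-v$.

(c) Let $u>\zeta$ and choose $t$ with $P(R_1>u)<t<\alpha$. For $m\le n$ we have $0\le s_n-s_m\le(n-m)/\kappa_n$. Once $|u|/\kappa_n\le\alpha-t$, \eqref{eq:up} therefore gives
\[
D_n\le s_nu+1+\sup_{-\infty<m\le n}\sum_{i=m+1}^n\big(\one\{R_i>u\}-t\big).
\]
The supremum is finite by the ergodic theorem, and its law does not depend on $n$. Thus $D_n/s_n\le u+o_P(1)$. Likewise \eqref{eq:down} with $u_i=-u$ gives $D_n/s_n\ge u-o_P(1)$ for each $u<\zeta$. Both claims follow, since $\kappa_n\Delta_n=(1-1/n)D_n/s_n$ and $\theta_n=D_{n-1}/s_n$.
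\end{proof}

Stationarity thus removes the logarithmic moment in Corollary~\ref{cor:all}. The next result shows that it does not remove the $p$th moment.

\begin{theorem}\label{thm:statlow}
Let the gain have order $a$, let $p>0$ satisfy $ap<p+1$, and suppose that $\E\xi^p=\infty$. There is a stationary ergodic sequence $(R_n)$, with $R_1$ distributed as $\xi$, for which $\Delta_n=o(n^{-ap/(p+1)})$ fails almost surely.
\end{theorem}

\begin{proof}
Put $\rho=a/(p+1)$ and $\ell(v)=1+\lfloor v^{1/\rho-p}\rfloor$. Let $Y_1,Y_2,\dots$ be independent, with law proportional to $P(\xi\in dv)/\ell(v)$. Then $\E\ell(Y_1)<\infty$ and $\E Y_1^{1/\rho}=\infty$. Form a sequence whose $k$th block repeats $Y_k$ exactly $\ell(Y_k)$ times. Precede it by an independent block whose value is distributed as $\xi$, and start time at a uniform position in that block. This is the stationary version of a regenerative sequence, so it is ergodic, and its marginal law is that of $\xi$.

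Almost surely, block $k$ ends at a time asymptotic to $k\,\E\ell(Y_1)$, and $Y_k\ge k^\rho$ for infinitely many $k$ by the Borel--Cantelli lemma. Suppose that $D_n=o(n^{1-\rho p})$ on such a path. Then $\theta_n=o(n^\rho)$. For large $k$ with $Y_k\ge k^\rho$, every date in block $k$ is therefore a violation. Across that block $D_n$ increases by at least $\ba k^{1-\rho p}$, a contradiction.
\end{proof}

\subsection{Independent time series}

Let $(R_n)$ be independent and identically distributed, and assume (K3). Put $H(x)=P(R_1\ge\beta x)$ and suppose that $H(x)>0$ for all $x$. Otherwise $D_n$ is bounded above, by \eqref{eq:up}. For $0<t<\alpha$ let $\lambda(t)$ be the Cram\'er--Lundberg exponent, that is, the positive root of
\begin{equation}\label{eq:lund}
te^{\ba\lambda}+(1-t)e^{-\alpha\lambda}=1,
\end{equation}
and put $\lambda(t)=0$ for $t\ge\alpha$. Equation \eqref{eq:lund} reads $t=(e^{\alpha\lambda}-1)/(e^\lambda-1)$. By concavity of $z^\alpha$, the right side decreases from $\alpha$ to $0$. Hence $\lambda$ is well defined and nonincreasing, and $\lambda(t)\sim\ba^{-1}\log(1/t)$ as $t\to0$. For $x\ge0$ define
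\[
I(x)=\int_0^x\lambda(H(y))\,dy .
\]

\begin{theorem}\label{thm:iid}
Let $b_n\ge0$ be nondecreasing and tend to infinity. If $\sum_ne^{-I(b_n)}<\infty$, then almost surely $D_n\le b_n+2$ for all large $n$. If this series diverges, then almost surely $D_n\ge b_n-3$ infinitely often. In particular,
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}\frac{n(\hat\alpha_n-\alpha)}{w_n}=1\quad\text{a.s.},\qquad\text{where}\quad\int_0^{w_n}\log\frac1{H(y)}\,dy=\ba\log n .
\end{equation}
\end{theorem}

\begin{proof}
The function $g=\lambda\circ H$ is nondecreasing and tends to infinity. Choose $x_0\ge3$ such that $g(x_0-2)>0$ and $P(|R_1|>\beta(x_0-1))<\alpha_*$. Let $\F_n=\sigma(R_1,\dots,R_n)$. By (K3), $D_{n-1}=d\ge0$ implies
\begin{equation}\label{eq:cond}
\beta d\le\theta_n\le\beta(d+1),\qquad H(d+1)\le P(h_n=1\mid\F_{n-1})\le H(d).
\end{equation}

\emph{Step 1: a scale function.} Let $S(x)=\int_0^xe^{I(y)}dy$. For $x\ge x_0-1$ put
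\begin{align*}
\Gamma(x,t)&=tS(x+\ba)+(1-t)S(x-\alpha)-S(x)\\
&=e^{I(x)}\Big[t\int_0^{\ba}e^{I(x+y)-I(x)}dy-(1-t)\int_{-\alpha}^0e^{I(x+y)-I(x)}dy\Big].
\end{align*}
The bracket increases with $t$ and with the slope of $I$. By \eqref{eq:lund}, it would vanish if $I$ had constant slope $\lambda(t)>0$. On $[x-\alpha,x+\ba]$ the slope lies between $g(x-1)$ and $g(x+1)$. Hence
\[
\Gamma(x,H(x+1))\le0\le\Gamma(x,H(x-1)).
\]
Apply this at $x=d-1$ and at $x=d+2$, and use \eqref{eq:cond}. As long as $D_{n-1}>x_0$, the process $S(D_n-1)$ is a supermartingale and $S(D_n+2)$ is a submartingale.

\emph{Step 2: excursions occur at a positive rate.} Let $U_0=0$ and
\[
T_k=\min\{n>U_{k-1}:D_n>x_0+1\},\qquad U_k=\min\{n>T_k:D_n\le x_0\}.
\]
Fix an integer $j>(2x_0+1)/\ba$. Let $E_n$ be the event that
\[
\sup_{-\infty<m<n}\sum_{i=m+1}^n\big(\one\{|R_i|>\beta(x_0-1)\}-\alpha_*\big)\le0
\quad\text{and}\quad\min_{n<i\le n+j}R_i\ge\beta(x_0+j).
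\]
By \eqref{eq:max} and independence, $P(E_n)>0$. On $E_n$, \eqref{eq:abs} and $s_m\le1/\beta$ give $|D_n|\le x_0$. The next $j$ dates are violations, because $\theta_i\le\beta(x_0+j)$ on those dates. So $D_{n+j}>x_0+1$, and some $T_k$ lies in $(n,n+j]$. By the ergodic theorem, the events $E_n$ occur with frequency $P(E_1)$. Thus all $T_k$ and $U_k$ are finite, and there is a deterministic integer $K$ such that, almost surely,
\begin{equation}\label{eq:times}
k\le T_k<U_k\le Kk\qquad\text{for all large } k.
\end{equation}

\emph{Step 3: heights of excursions.} Let $M_k=\max\{D_n:T_k\le n\le U_k\}$ and $b>x_0+5$. Note that $x_0+1<D_{T_k}\le x_0+2$. The maximal inequality for nonnegative supermartingales gives
\[
P(M_k\ge b+2\mid\F_{T_k})\le S(x_0+1)/S(b+1)\le S(x_0+1)e^{-I(b)} .
\]
Next, stop the submartingale at $U_k$ or when $D_n$ reaches $b-3$, whichever comes first. It is then bounded by $S(b)$, and optional stopping gives
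\[
S(x_0+3)\le S(x_0+2)+S(b)\,P(M_k\ge b-3\mid\F_{T_k}).
\]
Since $S(b)\le S(x_0)+e^{I(b)}/g(x_0)$, the last probability is at least $ce^{-I(b)}$ for a constant $c>0$.

\emph{Step 4: conclusion.} If the series converges, the Borel--Cantelli lemma gives $M_k<b_k+2$ for large $k$. We have $n\ge k$ during excursion $k$, and $D_n\le x_0+1$ between excursions. This proves the first claim. If the series diverges, so does $\sum_ke^{-I(b_{Kk})}$, by monotonicity. As $M_k$ is $\F_{T_{k+1}}$-measurable, L\'evy's conditional Borel--Cantelli lemma gives $M_k\ge b_{Kk}-3$ infinitely often. With \eqref{eq:times}, this proves the second claim.

Finally, $I_0(x)=\ba^{-1}\int_0^x\log(1/H(y))\,dy$ is convex, $I_0(0)=0$, and $I\sim I_0$ at infinity. For $0<\varepsilon<1$, convexity gives $I_0((1+\varepsilon)w_n)\ge(1+\varepsilon)\log n$ and $I_0((1-\varepsilon)w_n)\le(1-\varepsilon)\log n$. Applying the two claims to $b_n=(1\pm\varepsilon)w_n$ proves \eqref{eq:limsup}.
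\end{proof}

\begin{remark}
For normal residuals with variance $\sigma^2$, $w_n\sim(6\ba\sigma^2\beta^{-2}\log n)^{1/3}$. For Student residuals with $\nu$ degrees of freedom, $w_n\sim\ba\log n/(\nu\log\log n)$, whatever the value of $\beta$. The same proof treats $-D_n$, with $\alpha$ and $\ba$ exchanged and $H(x)=P(R_1<-\beta x)$. Since $I_0(x)/x\to\infty$, we obtain $\hat\alpha_n-\alpha=o(n^{-1}\log n)$ almost surely for every law of the residuals.
\end{remark}

\section{Application to VaR}\label{sec:var}

\subsection{GARCH returns}

Consider the GARCH$(1,1)$ model of \citet{Bollerslev},
\[
X_n=\sigma_n\epsilon_n,\qquad\sigma_{n+1}^2=a_0+a_1X_n^2+a_2\sigma_n^2,\qquad a_0,a_1,a_2>0,
\]
where the $\epsilon_n$, $n\ge1$, are independent and identically distributed, and independent of $\sigma_1$. Assume that for some $t\in(0,1]$ and $c\ge0$,
\begin{equation}\label{eq:garch}
\eta=\E(a_1\epsilon_1^2+a_2)^t<1,\qquad\E\sigma_1^{2t}<\infty,\qquad|q_n|\le c\,\sigma_n\ \text{ for all } n .
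\end{equation}
The first two conditions hold with $t=1$ in the covariance-stationary model. The third holds for the true conditional quantile. It also holds for rolling normal and rolling historical VaR with any fixed window, because $\sigma_n^2\ge a_1a_2^{j-1}X_{n-j}^2$. Under standard conditions on the innovations, the maximum of GARCH returns grows like a power of $n$ \citep{MS}, so a bound based on the maximum loses that power. The true loss is a logarithm.

\begin{theorem}\label{thm:garch}
Assume (K3) and \eqref{eq:garch}. Then $\limsup_nn|\hat\alpha_n-\alpha|/\log n$ is finite almost surely. If $\epsilon_1$ is unbounded below, it is also positive almost surely.
\end{theorem}

\begin{proof}
The upper bound uses a drift argument of the kind in \citet{MT}. Let $V_n=\sigma_{n+1}^{2t}$ and $\F_n=\sigma(\sigma_1,\epsilon_1,\dots,\epsilon_n)$. Then $\E[V_{n+1}\mid\F_n]\le\eta V_n+a_0^t$ and $\sup_n\E V_n<\infty$. Choose $\mu>0$ with $e^{-\mu}>\eta$, and then $K>0$ with $1+a_0^t/K\le e^{\mu\alpha_*}$. Choose $v>0$ such that $\eta x+a_0^t+K\le e^{-\mu}(x+K)$ for $x>v$. With $J_i=\one\{V_i>v\}$, these choices give
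\[
\E[V_{i+1}+K\mid\F_i]\le(V_i+K)e^{-\mu(J_i-\alpha_*)} .
\]
Iterating, we obtain
\[
K\,\E\exp\Big(\mu\sum_{i=m+1}^n(J_i-\alpha_*)\Big)\le\E V_{m+1}+K .
\]
The probability that this sum exceeds $3\mu^{-1}\log n$ for some $m\le n$ is therefore $O(n^{-2})$. Moreover $|R_i|\le c'\sigma_{i+1}$ with $c'=c\,a_2^{-1/2}+a_1^{-1/2}$. So, with $u=c'v^{1/(2t)}$, the event $|R_i|>u$ implies $J_i=1$. By \eqref{eq:abs} and the Borel--Cantelli lemma, almost surely $|D_n|\le1+u/\beta+3\mu^{-1}\log n$ for large $n$.

For the lower bound take $z\ge c+1$ with $a_1z^2\ge4$. When $\epsilon_i\le-z$, we have $R_i\ge\sigma_i$ and $\sigma_{i+1}\ge2\sigma_i$. Let $k=\lfloor c_1\log n\rfloor$, with $c_1>0$ so small that $P(\epsilon_1\le-z)^k\ge n^{-1/2}$. The probability that the first $n$ dates contain no run of $k$ such shocks is at most $\exp(-\lfloor n/k\rfloor n^{-1/2})$, which is summable. So almost surely there is such a run for every large $n$. By the upper bound, $\max_{i\le n}|\theta_i|=O(\log n)$. Since $\sigma_i\ge\sqrt{a_0}$ for $i\ge2$, all but the first $O(\log\log n)$ dates of the run are violations. Hence $\max_{i\le n}|D_i|\ge(\ba c_1/2-o(1))\log n$, which proves the claim.
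\end{proof}

Table~\ref{tab:rates} collects the rates for a linear gain.

\begin{table}[ht]
\centering
\caption{Almost sure upper envelope of the excess number of violations, for $\kappa_n=\beta n$ and residuals with tails of order $u^{-\nu}$.}
\label{tab:rates}
\smallskip
\begin{tabular}{lll}
\toprule
Setting & Order & Result\\
\midrule
Earlier bound by the maximum & $n^{1/\nu+o(1)}$ & \eqref{eq:old}\\
Worst dependence & $n^{1/(\nu+1)+o(1)}$ & Theorem~\ref{thm:main}\\
Worst stationary ergodic series & $n^{1/(\nu+1)+o(1)}$ & Corollary~\ref{cor:all}, Theorem~\ref{thm:statlow}\\
GARCH$(1,1)$ returns & $\log n$ & Theorem~\ref{thm:garch}\\
Independent residuals & $\log n/\log\log n$ & Theorem~\ref{thm:iid}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The unconditional coverage backtest}

Kupiec's statistic $\mathrm{LR}_n$ is $2n$ times the Kullback--Leibler divergence between the Bernoulli laws with means $\hat\alpha_n$ and $\alpha$. Pinsker's inequality and the $\chi^2$ bound give
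\[
4n\Delta_n^2\le\mathrm{LR}_n\le2n\Delta_n^2/(\alpha\ba).
\]
Corollary~\ref{cor:all} with $a=p=1$ therefore has the following consequence.

\begin{corollary}
For a gain of order $1$, $\mathrm{LR}_n\to0$ almost surely for every series in $\CG$ if and only if $\E\xi<\infty$.
\end{corollary}

The bound by the maximum needs a finite variance for the same conclusion. The corollary agrees with the backtests of \citet{TY}, in which all sixteen compensated forecasts pass this test. It also shows that, in a long sample, such a pass carries no information about the quality of the base model.

\section{Conclusion}\label{sec:con}

We have replaced the boundedness assumption in the coverage theorem for COMM by a series test that is necessary and sufficient under arbitrary dependence, up to a bounded number of violations. The test gives the exact moment conditions for convergence and for each polynomial rate. No method with corrections of the same order can weaken these conditions. Stationary series retain the rate of the bounded case in probability, and independent data and GARCH returns lose at most a logarithm almost surely. The results for linear gains include the quantile tracker. All of them concern unconditional coverage, and they do not imply that violations are independent.

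\end{document}
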